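# One Audit in Every $d$ Rounds: Generalized Linear Bandits with Heavy-tailed Rewards and an Unknown Corruption Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The best algorithms for generalized linear bandits with corrupted rewards must be told the corruption level $C$. A doubling trick cannot remove this requirement, because corruption is never observed. We ask how many rewards the learner must *audit*, that is, see uncorrupted, in order to remove it. In dimension $d$ and over $T$ rounds, the answer is $\widetilde\Theta(T/d)$ under finite variance and $\widetilde\Theta(\sqrt T)$ under bounded noise, and we determine it for every moment order $p\ge2$. The upper bound comes from AuditOFUL, a one-pass algorithm whose confidence sets are valid under any amount of corruption. Under finite variance, about $T/d$ audits let it match the best variance-aware regret bound for known $C$. For large $C$ it improves on that bound: its regret grows as $\sqrt C$ and then stops growing.

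## 1 INTRODUCTION

Generalized linear bandits model sequential decisions whose mean reward is a known increasing function of a linear score [Filippi et al., 2010]. Yu et al. [2025] showed that one algorithm, GAdaOFUL, can cope with both heavy-tailed noise and corrupted rewards in this model. Its regret is $\widetilde O(d\sqrt V+dC+d)$, where $V$ is the total noise variance and $C$ the total corruption.

GAdaOFUL takes $C$ as an input, and a footnote of that paper proposes the doubling trick when $C$ is unknown. Doubling needs a signal that the current guess is too small. A natural source of such a signal is an audit: a platform can, at some cost, check a reported purchase against the payment. Three obstacles determine how much auditing is needed.

- **Invisible corruption:** Without audits, a learner with regret $R_0$ on clean data can be driven to linear regret by corruption of order $R_0/d$ [He et al., 2022; see also Bogunovic et al., 2021, Kim et al., 2026]. The doubling trick therefore cannot work on its own.
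- **Suppressed extremes:** An inflated reward attracts attention. Under heavy tails, the adversary can instead replace a rare large reward by an ordinary one, and nothing in the report marks that round.
- **Scarce clean data:** Learning from $m$ audited rewards alone gives regret of order $dT/\sqrt m$. This reaches $d\sqrt T$ only if a constant fraction of the rounds is audited.

In our setting the learner plays $\phi_t\in D_t$ and receives the report
$$y_t=r_t+c_t,\qquad r_t=f(\langle\phi_t,\theta^*\rangle)+\epsilon_t .$$
It may then audit the round, which reveals $r_t$. It is told nothing about $C=\sum_t|c_t|$, and it aims to minimize
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_{\phi\in D_t}f(\langle\phi,\theta^*\rangle)-f(\langle\phi_t,\theta^*\rangle)\Big].$$

**Our Contributions.** Suppose the noise has a bounded $p$-th moment, $p\ge2$, and about $m$ audits are allowed. We show that the additive price of not knowing $C$ is, up to logarithms,
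$$U\asymp T(d/m)^{1-1/p}.$$
Our algorithm has regret $\widetilde O(d\sqrt V+U+\sqrt{dCU})$, which is at most $\widetilde O(d\sqrt V+U+dC)$. Conversely, a guarantee $R_0+O(dC)$ for all $C$ requires $R_0=\Omega(U)$. Solving $U=d\sqrt T$ gives the number of audits needed. The upper bound rests on two ideas.

- **Audits that leave the adversary only the threshold:** We audit with probability proportional to a Huber threshold that grows with the reported residual. On average over the audit coin, our score is the *clean* residual clipped at this threshold.
- **A bias that certifies itself:** The squared clipping bias is bounded by the probability of a failed audit. Counting failed audits therefore gives a confidence radius that does not involve $C$.

Table 1: Regret bounds, omitting logarithms and constants of the model. Here $S=\sqrt V+1$. The first of our audit counts omits an additive $d^2$, which is not needed when the variance is constant.

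| Method | Noise | Needs $C$ | Audits | Regret |
|---|---|---|---|---|
| He et al. [2022] | sub-Gaussian | yes | $0$ | $d\sqrt T+dC$ |
| Yu et al. [2025], Tani and Futami [2026] | finite variance | yes | $0$ | $dS+dC$ |
| Ours, Corollary 4 | finite variance | no | $T/d$ | $dS+d\sqrt{S\min\{C,dS\}}$ |
| Ours, Theorem 3 | bounded | no | $\sqrt T$ | $d\sqrt T+d\,T^{1/4}\sqrt C$ |

## 2 PRELIMINARIES

**Notation.** We write $\|x\|_H=\sqrt{x^\top Hx}$, and $[x]_s=\max\{-s,\min\{x,s\}\}$ for clipping at level $s$. Thus $[\cdot]_s$ is the derivative of the Huber loss. The symbols $O$ and $\Omega$ hide absolute constants, which do not depend on $p$.

**Generalized Linear Models.** As in Yu et al. [2025], $\|\theta^*\|\le B$, all actions have norm at most $L$, and $0<k\le f'\le K$ on $[-BL,BL]$. Any two mean rewards then differ by at most $G=2KLB$. The sets $D_t\subset\mathbb R^d$ are compact and may depend on the past. We assume $T\ge2$.

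**Heavy-Tailed Noise.** Let $\mathbb E_t$ denote expectation given everything that precedes $\epsilon_t$, including $\phi_t$ and a number $\nu_t$. For a known $p\ge2$,
$$\mathbb E_t\epsilon_t=0,\qquad \mathbb E_t|\epsilon_t|^p\le\nu_t^p .$$
The learner sees $\nu_t$ together with $y_t$. Put $V=\sum_t\nu_t^2$. Finite variance is the case $p=2$. Taking $p=\log T$ covers bounded and sub-Gaussian noise up to logarithms.

We assume a known $\bar\nu>0$ with $\sum_t\nu_t^p\le T\bar\nu^p$. Remark 1 removes this assumption.

**Corruption and Audits.** The adversary picks $c_t$ after seeing $\phi_t$, $r_t$ and the whole past, including earlier audits. It does not see the coin that decides whether round $t$ is audited. Our algorithm audits only the current round. Our lower bounds also allow audits of earlier rounds.

## 3 THE AUDITOFUL METHOD

Replacing $(\theta^*,B,f)$ by $(k\theta^*,kB,f(\cdot/k))$ leaves the rewards and $G$ unchanged, and it turns $(k,K)$ into $(1,K/k)$. We therefore take $k=1$ in this section and in the proofs.

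**An audited Huber score.** Let $\hat y_t=f(\langle\phi_t,\theta_{t-1}\rangle)$ be the current prediction and $R_t=r_t-\hat y_t$ the clean residual. Let $Y_t$ be a clipped version of the reported residual $y_t-\hat y_t$. We choose a threshold $s_t\ge2|Y_t|$ and audit with probability $s_t/M$, where $M$ is a fixed scale. With $Z_t$ the indicator of an audit, define
$$\psi_t=Y_t+Z_t\frac M{s_t}\big([R_t]_{s_t}-Y_t\big),\qquad X_t=Z_t\,\mathbf 1\{|R_t-Y_t|>s_t/4\}.\tag{1}$$
Both quantities are observable. We say that the audit *fails* when $X_t=1$. The average of $\psi_t$ over the coin is $[R_t]_{s_t}$, whatever the report.

Formula (1) is a clipped form of the difference estimator from survey sampling [Cassel et al., 1976], which also underlies active inference [Zrnic and Candès, 2024]. Auditing in proportion to the reported amount is the accountants' dollar-unit sampling [Leslie et al., 1979].

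**Algorithm description.** The learner is optimistic over an ellipsoid whose radius grows with the observed scores and the failed audits. Once the radius is as large as it would be with audited data alone, the learner stops reading reports.

---

**Algorithm 1** AuditOFUL, with inputs $m\in[d,T]$, $\bar\nu$ and $\delta\in(0,1)$.

**Constants:**
$$\Lambda=400\log\frac{66T}\delta,\quad \tau=\max\Big\{\bar\nu\Big(\frac md\Big)^{1/p},\frac{8Gm}T\Big\},\quad M=\frac{4\tau T}m,\quad \bar Q=\Lambda+\frac{T\bar\nu^2}{M\tau}.$$

**Initialization:** $H_0=I/B^2$, $\theta_0=0$, $Q_0=\beta_0=\Lambda$.

**For** $t=1,\dots,T$:

1. Play $\phi_t\in\arg\max_{\phi\in D_t}\langle\phi,\theta_{t-1}\rangle+\beta_{t-1}\|\phi\|_{H_{t-1}^{-1}}$ and observe $(y_t,\nu_t)$.
2. Set $u_t=\|\phi_t\|_{H_{t-1}^{-1}}$, $g_t=\min\{G,K\beta_{t-1}u_t\}$ and
$$\sigma_t^2=M\max\{u_t,\ \Lambda Ku_t^2/G,\ \nu_t^p\tau^{1-p},\ M/T\}.\tag{2}$$
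3. Set $Y_t=[y_t-\hat y_t]_{M/4}$ if $Q_{t-1}\le\bar Q$, and $Y_t=0$ otherwise.
4. Set $s_t=\tau+8g_t+2|Y_t|$. Audit with probability $s_t/M$ and compute (1).
5. Set $H_t=H_{t-1}+\phi_t\phi_t^\top/\sigma_t^2$. Let $\theta_t$ be the $\|\cdot\|_{H_t}$-projection of $\theta_{t-1}+H_t^{-1}\phi_t\psi_t/\sigma_t^2$ onto $\{\|\theta\|\le B\}$.
6. Set $\xi_t=u_t\psi_t/\sigma_t^2$, $Q_t=Q_{t-1}+\xi_t^2+X_t$ and $\beta_t=\sqrt{\Lambda Q_t}$.

---

**Parameter selection.** Since $\tau\le M/4$ and $8G\le M/4$, the ratio $s_t/M$ is a probability. It is at least $m/(4T)$, so ordinary-looking reports are also checked.

The first entry of (2) is the uncertainty weight of He et al. [2022] and Yu et al. [2025], with a scale set by $m$ rather than by $C$. The second limits the leverage of one round. The third is the largest possible clipping bias, and the fourth keeps $\sigma_t$ away from zero.

Step 5 is an online Newton step [Hazan et al., 2007]. Jun et al. [2017] used such steps for generalized linear bandits, and Wang et al. [2025] and Tani and Futami [2026] used them with the Huber loss.

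**Remark 1.** *Unlike $C$, the sum $\sum_t\nu_t^p$ is observed, so doubling does apply to it. Start from $\bar\nu=G/T$. Whenever the running sum exceeds $T\bar\nu^p$, double $\bar\nu$ until it does not, discard that round, and restart. Once $\bar\nu>GT$ the regret bound below is trivial, and auditing can stop. There are $O(\log T)$ runs, so the regret and the number of audits grow by logarithmic factors.*

## 4 REGRET ANALYSIS

### 4.1 UPPER BOUNDS

The first result places no restriction on the amount of corruption.

**Theorem 2.** *Against any adversary, with probability at least $1-\delta$, we have $\|\theta_t-\theta^*\|_{H_t}\le\beta_t$ for all $0\le t\le T$.*

**Theorem 3.** *Let $U=\max\{\bar\nu T(d/m)^{1-1/p},\,8dG\}$, and let $C$ be the realized corruption. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=O\Big(\frac Kk\Lambda^2\Big[U+\min\Big\{d\sqrt V+\sqrt{dCU},\ \frac{d\bar\nu T}{\sqrt m}\Big\}\Big]\Big),$$
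*and the number of audits is $O\big(m+\Lambda+\min\{mG/\bar\nu,\ (K/k)^2d^2\Lambda^3\}\big)$.*

Taking $p=2$ and $m=T/d$, and using Remark 1, gives the following.

**Corollary 4.** *Assume finite variance and $T\ge d^2$, and let $S=\sqrt V+KLB$. A learner that knows neither $C$ nor $V$ can, with probability at least $1-\delta$, make $\widetilde O(T/d+(K/k)^2d^2)$ audits and obtain*
$$\mathrm{Reg}(T)=\widetilde O\Big(\frac{Kd}k\Big[S+\sqrt{S\min\{C,dS\}}\Big]\Big).$$

### 4.2 LOWER BOUNDS

In this subsection $f$ is the identity, $B=L=1$, $d\ge2$ and $\nu_t\equiv\nu\in(0,1]$. The learner never makes more than $m\in[d,T]$ audits. Put $U_0=\nu T(d/m)^{1-1/p}$.

**Theorem 5.** *Suppose a learner has expected regret at most $R_0$ on every uncorrupted instance, where $0<R_0\le U_0/512$. Then it has expected regret at least $U_0/256$ on some instance with $C\le64R_0/d$.*

Together with Theorem 3, this answers our question.

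**Corollary 6.** *Let $\nu=1$, $T\ge d^2$ and*
$$m^*=d\big(\sqrt T/d\big)^{p/(p-1)}.$$
*With $O(m^*)$ audits, one learner has expected regret $O(\log^2T)\,(d\sqrt T+dC)$ for all $C$. Conversely, if $\gamma\ge1$ and a learner has expected regret at most $\gamma(d\sqrt T+dC)$ for all $C$, then $m=\Omega(m^*/\gamma^4)$.*

For $p=2$ we have $m^*=T/d$. For $p=\log T$ we have $m^*=\Theta(\sqrt T)$, and the rewards in the hard instances lie in $[0,e]$.

The next bound applies even when $C$ is known.

**Theorem 7.** *For every $C>0$ and every learner, some instance with corruption at most $C$ gives expected regret*
$$\Omega\Big(\min\{dC,U_0\}+\min\big\{\sqrt d\,C,\ \sqrt{d/\log T}\,U_0,\ T\big\}\Big).$$

Consider $p=2$, $\nu=1$ and $m\ge d^2$, so that $\sqrt d\,U_0=dT/\sqrt m$. Combined with the usual $\Omega(d\sqrt T)$ bound [Lattimore and Szepesvári, 2020], Theorems 3 and 7 give three regimes, up to logarithms.

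- For $C\le U_0/d$, audits do not help a learner that knows $C$.
- For $C\ge U_0$, unaudited reports do not help, and Theorem 3 is optimal even among learners that know $C$.
- In between, the bounds agree at both endpoints and differ by at most $d^{1/4}$. We do not close this gap.

**Comparison with previous works.** GAdaOFUL needs $C$ and has regret $\widetilde O(\frac{Kd}k(S+C))$. Tani and Futami [2026] obtain the same rate for linear rewards with a one-pass update, and they substitute an upper bound when $C$ is unknown. Corollary 4 is never worse, is of smaller order when $C\gg S$, and stays below $\widetilde O(\frac Kkd^{3/2}S)$ for every $C$. This gain comes from the audits, since $\Omega(dC)$ is unavoidable without them [Bogunovic et al., 2021].

Kim et al. [2026] obtain a sharper dependence on the link for exponential-family rewards, again with $C$ known. Wei et al. [2022] adapt to unknown corruption without audits, but their adversary must commit before seeing the action.

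The closest earlier work is Rangi et al. [2022], who introduced reward verification for multi-armed bandits with bounded rewards. They prove gap-dependent bounds with $O(\log T)$ verifications. With $m$ verifications, they obtain a corruption term $\widetilde O(\min\{C,T/\sqrt m\})$ against the weaker adversary. Our corresponding term for fixed $d$ is $T/m+\sqrt{CT/m}$. It holds against the stronger adversary and is smaller whenever $T/m\ll C\ll T$. Shi [2026] studies verification in cooperative bandits.

For bounded linear rewards, our rate can also be obtained by feeding importance-weighted rewards to the algorithm of Zhao et al. [2023]. That route needs a bound on the range of the rewards, so it does not cover heavy tails.

### 4.3 PROOF SKETCH

**Upper bounds.** The clipping bias $b_t$ arises only when the clean residual exceeds $s_t$, and any audit of such a round fails. The Cauchy–Schwarz inequality then gives $b_t^2/\sigma_t^2\le\mathbb E_tX_t$. Hence every error term in the online Newton analysis is controlled by the observable $Q_t$. We next show that $Q_T=O(\Lambda+V/M^2+C/M)$. The regret is $\widetilde O(dM\sqrt{Q_T})$, and $dM=4U$.

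**Lower bounds.** One arm owes its advantage to spikes of probability about $d/m$, and the adversary deletes them. A typical arm receives about $m/d$ audits, so the deletions go unnoticed. This combines the rare rewards of Bubeck et al. [2013] with the hiding attack of Bogunovic et al. [2021]. For the second term of Theorem 7, each audited spike reveals one linear measurement of a Gaussian $\theta^*$, and the learner needs $\Omega(d)$ of them.

## 5 CONCLUSIONS AND DISCUSSIONS

Auditing can replace knowledge of the corruption level, and the tails of the noise determine how much auditing is needed. Bounded noise requires about $\sqrt T$ audits. Finite variance requires one audit in every $d$ rounds. Several questions remain.

- First, the exact regret for $U_0/d<C<U_0$ is open.
- Second, AuditOFUL's bound includes $U$ even on clean data, while Theorem 5 forces this cost only on some instance. With $m\ll m^*$, it may be possible to pay it only under attack.
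- Third, we do not treat $p<2$, and our lower bounds do not address the factor $K/k$.

# Appendix

## A PROOF OF THEOREM 2

Let $\iota=\Lambda/400$ and define
$$a_t=\langle\phi_t,\theta_{t-1}-\theta^*\rangle,\qquad \Delta_t=\hat y_t-f(\langle\phi_t,\theta^*\rangle),\qquad w_t=u_t/\sigma_t,$$
$$\bar c_t=\min\{|c_t|,M\},\qquad A_t=\sum_{i\le t}\mathbb E_i(\xi_i^2+X_i),\qquad P_t=\sum_{i\le t}\frac{a_i\Delta_i}{\sigma_i^2}.$$
Then $R_t=\epsilon_t-\Delta_t$ and $|\Delta_t|\le G$. Since $1\le f'\le K$,
$$a_t^2\le a_t\Delta_t,\qquad \Delta_t^2\le Ka_t\Delta_t.\tag{3}$$
From $|Y_t|\le\min\{s_t/2,M/4\}$ we get $|\psi_t|\le2M$. Since $\sigma_t^2\ge Mu_t$, we have $|\xi_t|\le|\psi_t|/M\le2$.

Call round $t$ *covered* if $\|\theta_{t-1}-\theta^*\|_{H_{t-1}}\le\beta_{t-1}$. This event is determined before $\epsilon_t$ is drawn. On a covered round, $|a_t|\le\beta_{t-1}u_t$ and $|\Delta_t|\le g_t$.

**Lemma 8.** *On a covered round, $\mathbb E_t\psi_t=-\Delta_t+b_t$ with $b_t^2\le\sigma_t^2\,\mathbb E_tX_t$.*

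*Proof.* Averaging over the coin gives $b_t=\mathbb E_t([R_t]_{s_t}-R_t)$. Let $E=\{|R_t|>s_t\}$ and $\rho=\mathbb E_t\mathbf 1_E$. The integrand vanishes off $E$. On $E$, the inequality $s_t\ge\tau+|\Delta_t|$ gives $|\epsilon_t|>\tau$ and $|R_t|-s_t\le|\epsilon_t|$. By the Cauchy–Schwarz inequality,
$$b_t^2\le\rho\,\mathbb E_t\big[\epsilon_t^2\mathbf 1\{|\epsilon_t|>\tau\}\big]\le\rho\,\nu_t^p\tau^{2-p}\le\frac{\rho\tau}M\,\sigma_t^2 .$$
On $E$ we also have $|R_t-Y_t|>s_t/2$, so any audit fails. An audit has probability at least $\tau/M$, and hence $\mathbb E_tX_t\ge\rho\tau/M$. ∎

**The good event.** Let $h_t=a_t/(\beta_{t-1}u_t)$ if round $t$ is covered and $u_t>0$, and let $h_t=0$ otherwise. Then $S_t=\sum_{i\le t}h_i(\xi_i-\mathbb E_i\xi_i)$ is a martingale. Its increments are at most $4$ in absolute value, and their conditional variances sum to at most $A_t$.

Apply Lemma 11(a) to the three sequences
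$$\xi_t^2+X_t\in[0,5],\qquad \bar c_t/M\in[0,1],\qquad Z_t-X_t\in[0,1].$$
Apply Lemma 11(b) to $S_t$ for each integer $j\in[4,30T]$. The total failure probability is at most $(6+60T)e^{-\iota}\le\delta$. Here and in Appendix B we work on the event that all these bounds hold. In particular,
$$A_t\le2Q_t,\qquad Q_t\le\Lambda+2A_t+5\iota.\tag{4}$$
Since $\Lambda\le Q_t\le\Lambda+5T$, the integer $j=\lceil\sqrt{2Q_t/\iota}\,\rceil$ lies in $[4,30T]$. Therefore
$$|S_t|\le\frac{2Q_t}j+j\iota\le3\sqrt{2\iota Q_t}\le0.22\,\beta_t.\tag{5}$$

**Induction.** We prove the stronger statement
$$\|\theta_t-\theta^*\|_{H_t}^2+\tfrac12P_t\le\beta_t^2.\tag{6}$$
At $t=0$ the left side is at most $1$. Suppose (6) holds before time $t$, so that rounds $1,\dots,t$ are covered. Projection does not increase the distance to $\theta^*$, and $H_i\succeq H_{i-1}$. Hence, for $i\le t$,
$$\|\theta_i-\theta^*\|_{H_i}^2\le\|\theta_{i-1}-\theta^*\|_{H_{i-1}}^2+\frac{a_i^2+2a_i\psi_i}{\sigma_i^2}+\xi_i^2.$$
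By Lemma 8, (3) and $2a_ib_i\le a_i^2/2+2b_i^2$,
$$a_i^2+2a_i\mathbb E_i\psi_i\le-\tfrac12a_i\Delta_i+2\sigma_i^2\,\mathbb E_iX_i.$$
Also $a_i(\psi_i-\mathbb E_i\psi_i)/\sigma_i^2=\beta_{i-1}(S_i-S_{i-1})$. Summing over $i$, the left side of (6) is at most
$$1+\sum_{i\le t}\xi_i^2+2A_t+2\sum_{i\le t}\beta_{i-1}(S_i-S_{i-1}).$$
By (4), the first three terms total at most $5Q_t=5\beta_t^2/\Lambda$. Since $\beta_i$ is nondecreasing, summation by parts and (5) bound the last term by $4\beta_t\max_{i\le t}|S_i|\le0.88\beta_t^2$. As $\Lambda\ge400$, this proves (6). ∎

## B PROOF OF THEOREM 3

Let $t_0$ be the last $t\le T$ with $Q_{t-1}\le\bar Q$. Reports are read exactly in rounds $1,\dots,t_0$.

**Lemma 9.** *On a covered round,*
$$\mathbb E_t(\xi_t^2+X_t)\le\frac{a_t\Delta_t}{8\Lambda\sigma_t^2}+\begin{cases}12\nu_t^2/M^2+6\,\mathbb E_t\bar c_t/M,&Q_{t-1}\le\bar Q,\\ 65\nu_t^2/(M\tau),&Q_{t-1}>\bar Q.\end{cases}$$

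*Proof.* By (2) and $\beta_{t-1}\ge\Lambda$,
$$Mw_t^2\le\min\{u_t,G/(\Lambda K)\}\le g_t/(\Lambda K).$$
Together with (3), this gives
$$\frac{w_t^2\Delta_t^2}{\sigma_t^2}\le\frac M{\tau+8g_t}\cdot\frac{w_t^2\Delta_t^2}{\sigma_t^2}\le\frac{a_t\Delta_t}{8\Lambda\sigma_t^2}.\tag{7}$$
Note also that $\xi_t^2=w_t^2\psi_t^2/\sigma_t^2$ and $w_t^2/\sigma_t^2\le M^{-2}$.

*Case 1: the report is read.* Here $Y_t=[R_t+c_t]_{M/4}$. Using $|\Delta_t|\le M/8$ and $(x-b)_+\le x^2/(4b)$,
$$|R_t-Y_t|\le\bar c_t+(|\epsilon_t|-M/8)_+\le\bar c_t+2\epsilon_t^2/M.$$
Moreover $|[R_t]_{s_t}-Y_t|\le\min\{\tfrac32s_t,|R_t-Y_t|\}$. The average of $\psi_t^2$ over the coin is therefore at most
$$R_t^2+\frac M{s_t}\big([R_t]_{s_t}-Y_t\big)^2\le R_t^2+\tfrac32M|R_t-Y_t|.$$
The average of $X_t$ over the coin is at most $4|R_t-Y_t|/M$. It follows that
$$\mathbb E_t\psi_t^2\le\Delta_t^2+4\nu_t^2+\tfrac32M\,\mathbb E_t\bar c_t,\qquad \mathbb E_tX_t\le\frac{8\nu_t^2}{M^2}+\frac{4\,\mathbb E_t\bar c_t}M.$$

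*Case 2: the report is ignored.* Here $Y_t=0$ and $s_t=\tau+8g_t$, so $\mathbb E_t\psi_t^2\le(M/s_t)(\Delta_t^2+\nu_t^2)$. A failed audit requires $|\epsilon_t|>s_t/8$. Chebyshev's inequality gives $\mathbb E_tX_t\le64\nu_t^2/(Ms_t)$.

In both cases, (7) handles the term containing $\Delta_t^2$. ∎

**The radius.** By (6), every round is covered and $P_t/(8\Lambda)\le Q_t/4$. On the good event, $\sum_t\mathbb E_t\bar c_t/M\le2C/M+2\iota$. Lemma 9 gives
$$A_{t_0}\le Q_{t_0}/4+12\,(V/M^2+C/M+\iota).$$
Substituting into (4) and rearranging,
$$Q_{t_0}\le3\Lambda+48\,(V/M^2+C/M).$$
We also have $Q_{t_0}\le\bar Q+5$, by the definition of $t_0$.

Suppose $t_0<T$. Then $Q_{t_0}>\bar Q\ge V/(M\tau)$, because $V\le T\bar\nu^2$ by Jensen's inequality. Lemma 9 and (4) give $A_T\le2Q_{t_0}+Q_T/4+65Q_{t_0}$. Using (4) again yields $Q_T\le271Q_{t_0}$, which also holds when $t_0=T$. Since $M/\tau=4T/m$, we conclude that
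$$M^2Q_T=O\Big(\Lambda M^2+\min\{V+CM,\ \bar\nu^2T^2/m\}\Big).\tag{8}$$

**The regret.** Let $\phi_t^*$ be an optimal action. Optimism and coverage give $\langle\phi_t^*-\phi_t,\theta^*\rangle\le2\beta_{t-1}u_t$. The regret of round $t$ is thus at most $2g_t$.

We have $w_t\le1$, $\sigma_t^2\ge M^2/T$ and $M\ge LB$. Lemma 12 therefore gives $\sum_tw_t^2\le2\kappa$, where $\kappa=d\log(1+T^2)\ge d$.

If the maximum in (2) is attained by its first entry, then $u_t=Mw_t^2$. If it is attained by the second, then $G=\Lambda KMw_t^2$. In both cases $g_t\le K\beta_TMw_t^2$. In the remaining rounds $u_t\le\nu_t^p\tau^{1-p}+M/T$, and these terms sum to at most
$$T\bar\nu^p\tau^{1-p}+M\le dM/4+M.$$
Consequently,
$$\mathrm{Reg}(T)\le2\sum_tg_t\le8K\kappa M\sqrt{\Lambda Q_T}.\tag{9}$$
Now use (8), $dM=4U$ and $\kappa=O(d\Lambda)$.

**The audits.** Since $\bar\nu\le\tau$, we have $\bar Q\le\Lambda+m/4$. The number of failed audits is thus at most $Q_T=O(\Lambda+m)$.

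If an audit does not fail, then $|Y_t|\le|R_t|+s_t/4$. By the definition of $s_t$, this implies $s_t\le2\tau+20g_t+4|\epsilon_t|$. Using $\sum_t\nu_t\le T\bar\nu\le T\tau$,
$$\sum_t\mathbb E_t(Z_t-X_t)\le\frac{3m}2+\frac{20}M\sum_tg_t.$$
The quantity $\sum_tg_t/M$ is at most $GT/M\le mG/(4\bar\nu)$. By (9), it is also at most $2(K^2\kappa^2\Lambda+Q_T)$. Lemma 11(a) for $Z_t-X_t$ completes the proof. ∎

## C PROOFS OF THEOREM 5 AND COROLLARY 6

If $J$ is Bernoulli with mean $\pi$, then $\mathbb E|J-\pi|^p\le\mathbb E(J-\pi)^2\le\pi$. Hence
$$\mathbb E|(J/\pi-1)x|^p\le\nu^p\quad\text{whenever }|x|\le\nu\pi^{1-1/p}.\tag{10}$$

**Lemma 10.** *Let $0<\eta\le U_0/(64T)$, $0<R_0\le\eta T/8$ and $D_t=\{e_1,\dots,e_d\}$. Suppose a learner has expected regret at most $R_0$ on the noiseless, uncorrupted instance $\theta^*=\eta e_1$. Then it has expected regret at least $\eta T/4$ on an instance with $C\le64R_0/d$.*

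*Proof.* On the first instance, let $N_i$ count the pulls of arm $i$ and $N_i'$ the audited pulls. Then
$$\sum_{i\ge2}\Big(\frac{\eta\,\mathbb EN_i}{R_0}+\frac{\mathbb EN_i'}m\Big)\le2.$$
So some $i\ge2$ satisfies $\eta\,\mathbb EN_i\le4R_0/d$ and $\mathbb EN_i'\le4m/d$.

In the second instance, $\theta^*=\eta e_1+2\eta e_i$. Arm $i$ pays $2\eta J_t/\pi$, where the $J_t$ are independent Bernoulli variables with mean $\pi=d/(32m)$. The other arms are noiseless. The moment condition holds by (10). The adversary reports $0$ for arm $i$ whenever the budget $64R_0/d$ permits.

Use the same random seed for the learner in both instances. The $J_t$ are independent of the first run. For that run, consider three events.

1. Some audited pull of arm $i$ has $J_t=1$. This has probability at most $\pi\,\mathbb EN_i'\le1/8$.
2. The sum of $2\eta J_t/\pi$ over the pulls of arm $i$ exceeds $64R_0/d$. Its mean is at most $8R_0/d$, so this has probability at most $1/8$.
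3. $N_i>T/2$. This has probability at most $2R_0/(\eta T)\le1/4$.

Outside the first two events, the two runs coincide, by induction on $t$. Outside all three, the second run has regret at least $\eta T/2$. ∎

Theorem 5 is the case $\eta=U_0/(64T)$. The spike then has height $\nu(m/d)^{1/p}$, which is at most $e$ for $p=\log T$.

*Proof of Corollary 6.* For the first claim, apply Theorem 3 with $m=m^*$, $\bar\nu=1$ and $\delta=1/T$. Stop auditing if the stated bound on audits is reached. Here $G=2$, $m^*\ge\sqrt T$ and $U=O(d\sqrt T)$, and we use $\sqrt{dCU}\le dC+U$.

For the converse, apply Theorem 5 with $R_0=\gamma d\sqrt T$. Either $U_0<512R_0$, or $U_0/256\le\gamma(d\sqrt T+64R_0)$. In both cases $T(d/m)^{1-1/p}=O(\gamma^2d\sqrt T)$. Rearrange and use $p/(p-1)\le2$. ∎

## D PROOF OF THEOREM 7

Apply Lemma 10 with $\eta=\min\{U_0/(64T),dC/(8T)\}$ and $R_0=\eta T/8$. One of its two instances has expected regret at least $\eta T/8=\Omega(\min\{dC,U_0\})$. For $d<1600$, this also gives the second term of the theorem.

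Now let $d\ge1600$, and let $D_t$ be the unit ball. Set
$$\pi=\frac d{160m},\qquad \eta=\min\Big\{\frac C{10T},\ \frac{\nu\pi^{1-1/p}}{\sqrt{2\log(20T)}},\ \frac1{\sqrt{2d}}\Big\}.$$

**An ideal process.** Draw $\theta^*\sim N(0,\eta^2I)$ and independent Bernoulli variables $J_t$ with mean $\pi$. Call a round *exposed* if it has been audited and has $J_t=1$. Let $\Pi_t$ be the orthogonal projection onto the span of the actions in rounds exposed before $\phi_t$ is played. Put
$$\zeta_t=\langle\phi_t,(I-\Pi_t)\theta^*\rangle,\qquad y_t=\langle\phi_t,\Pi_t\theta^*\rangle,\qquad r_t=y_t+J_t\zeta_t/\pi.$$
Then $\epsilon_t=(J_t/\pi-1)\zeta_t$ and $c_t=-J_t\zeta_t/\pi$.

Fix the learner's seed and all the $J_t$. Everything the learner sees is determined by the values $\langle\phi_i,\theta^*\rangle$ at exposed rounds $i$. These are adaptively chosen linear measurements of an isotropic Gaussian vector. Conditioning on them one at a time shows that $(I-\Pi_t)\theta^*$ has conditional law $N(0,\eta^2(I-\Pi_t))$.

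Thus $\zeta_t$ is conditionally a centered Gaussian variable of variance at most $\eta^2$, and $\mathbb E\|\Pi_T\theta^*\|^2=\eta^2\,\mathbb E\operatorname{rank}\Pi_T$. The variable $J_t$ has no effect on the learner until round $t$ is audited. Therefore $\mathbb E\operatorname{rank}\Pi_T\le\pi m=d/160$ and $\mathbb E|c_t|=\mathbb E|\zeta_t|\le\eta$.

Each of the following statements fails with probability at most $1/10$:

1. $\frac34\eta\sqrt d\le\|\theta^*\|\le\eta\sqrt{2d}$, by Chebyshev's inequality.
2. $\|\Pi_T\theta^*\|\le\eta\sqrt d/4$, by Markov's inequality.
3. $\sum_t|\zeta_t|\le10\eta T$, by Markov's inequality.
4. $\sum_t|c_t|\le C$, by Markov's inequality.
5. $\max_t|\zeta_t|\le\nu\pi^{1-1/p}$, by the Gaussian tail bound.

When all five hold, $\|\theta^*\|\le1$ and
$$\mathrm{Reg}(T)\ge T\big(\|\theta^*\|-\|\Pi_T\theta^*\|\big)-\sum_t|\zeta_t|\ge\eta T\Big(\frac{\sqrt d}2-10\Big)\ge\frac{\eta T\sqrt d}4.$$

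**A valid instance.** For fixed $\theta^*$ in the unit ball, follow the ideal process with two changes. From the first round with $|\zeta_t|>\nu\pi^{1-1/p}$, use no noise and no corruption. Also, report honestly whenever corrupting would exceed the budget $C$.

The value $\zeta_t$ is determined before the noise is drawn, so (10) shows that this instance is valid. It agrees with the ideal process whenever the five statements hold, which has probability at least $1/2$. Averaging over $\theta^*$, some instance has expected regret at least $\eta T\sqrt d/8$. This is the second term of the theorem. ∎

In both lower bounds, $\nu^p$ is only an upper bound on the moment. To make it exact, add an independent symmetric jump of probability $1/(100T)$ in each round, sized to supply the difference. With probability at least $0.99$ no jump occurs, so only the constants change.

## E AUXILIARY LEMMAS

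**Lemma 11.** *Let $(W_t)$ be adapted and let $\iota>0$. Each of the following holds for all $t$ simultaneously, with probability at least $1-2e^{-\iota}$.*

*(a) If $W_t\in[0,b]$, then*
$$\sum_{i\le t}W_i\le2\sum_{i\le t}\mathbb E_iW_i+b\iota,\qquad \sum_{i\le t}\mathbb E_iW_i\le2\sum_{i\le t}W_i+2b\iota.$$

*(b) If $\mathbb E_tW_t=0$ and $|W_t|\le j$, then $|\sum_{i\le t}W_i|\le j^{-1}\sum_{i\le t}\mathbb E_iW_i^2+j\iota$.*

*Proof.* For (a), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, with $x=W_t/b$. For (b), use $e^x\le1+x+x^2$ on $[-1,1]$, with $x=\pm W_t/j$. In each case, apply Ville's inequality to the resulting exponential supermartingale. ∎

**Lemma 12** (Abbasi-Yadkori et al. [2011], Lemma 11)**.** *If $\|x_t\|\le\ell$ and $H_t=\lambda I+\sum_{i\le t}x_ix_i^\top$, then*
$$\sum_{t=1}^T\min\big\{1,\|x_t\|_{H_{t-1}^{-1}}^2\big\}\le2d\log\Big(1+\frac{T\ell^2}{d\lambda}\Big).$$
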